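# Discretisation Bias of Rare Event Probabilities with Rough Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel splitting run on an Euler scheme with step $h$ estimates a probability $p_h$ in place of the probability $p$ that a diffusion in $\mathbb R^d$ reaches a set $B$ before a set $A$. We bound $p_h/p$ above and below for small $h$, with constants that do not depend on the rarity of the event. The diffusion is uniformly elliptic with smooth bounded coefficients. The sets are separated and have positive volume density, and the region between them is bounded and satisfies a chain condition; fractal boundaries are allowed. The bounds are governed by the probability that two independent paths exit within distance $\sqrt h$ of each other. For a fixed problem, the two sets contribute biases of opposite signs, each with an order determined by the correlation dimension of harmonic measure on that set. This order is at most $1/2$ and can be arbitrarily small. If the boundaries are uniformly Lipschitz and the whole region lies near $A$, then $\log(p_h/p)$ is comparable to $\sqrt h\log(1/p)$ for small $h$ and $p$.

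## 1 Introduction

Many rare events require a diffusion $X$ in $\mathbb R^d$ to reach a set $B$ before it falls into a set $A$. With $\tau_S$ the hitting time of $S$, the quantity sought is

$$p=\mathbb P(\tau_B<\tau_A).$$

A standard tool is multilevel splitting (Kahn and Harris, 1951). In practice it is applied to an Euler scheme with step $h$, and it is then unbiased for the corresponding probability $p_h$ of that scheme. Hodgson, Johansen and Pollock (2022) showed how $\varepsilon$-strong simulation removes the resulting bias, and motivated their method by the difficulty of quantifying it. Exact methods continue to widen in scope (Blanchet et al., 2026), but they can be expensive. Whether they are needed depends on the size of $p_h/p$, which is the subject of this paper.

The classical theory gives an error of order $\sqrt h$. Broadie et al. (1997) found the leading term for a one-dimensional Brownian barrier. Gobet (2000) and Gobet and Menozzi (2004, 2010) obtained upper bounds, lower bounds and an expansion for diffusions in smooth domains. Menozzi (2006) treated Brownian motion in a cone, and Varopoulos (2003) gave a sharp central limit theorem for random walks in Lipschitz domains.

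Two things are missing for rare event simulation. The estimates for diffusions control the absolute error, with constants that depend on the domain, so they do not control $p_h/p$ as $p\to0$. They also need regular boundaries, whereas the barriers in splitting are level sets of a reaction co-ordinate that need only be continuous.

We address both points through one quantity. Let $Y,Y'$ be the points at which two independent copies of $X$ first enter $A\cup B$, and set

$$\Phi_S(r)=r^{2-d}\,\mathbb P\big(Y,Y'\in S,\ |Y-Y'|\le r\big),\qquad S\in\{A,B\}.$$

We assume that $X$ is uniformly elliptic with smooth bounded coefficients, that $A$ and $B$ are separated and have positive volume density, and that the region between them is bounded and satisfies a chain condition. Our main result, Theorem 1, bounds $p_h/p$ on both sides by exponential functionals of the path conditioned on the rare event. The exponents integrate a local version of $\Phi_S(\sqrt h)$ along the path, and the constants depend neither on $p$ nor on the size of the region. There are two main consequences.

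1. For a fixed problem and small $h$,
$$c\,\Phi_A(\sqrt h)-C\,\Phi_B(\sqrt h)\le p_h-p\le C\,\Phi_A(\sqrt h)-c\,\Phi_B(\sqrt h).$$
The contribution of $S$ thus has order $(\dim_2-d+2)/2$ in $h$, where $\dim_2$ is the correlation dimension of the exit distribution on $S$. This order is at most $1/2$. For planar Brownian motion it is below $1/2$ for some Jordan curves, and arbitrarily small for some disconnected sets.

2. If the whole region lies within bounded distance of $A$, as in a shielding problem, the bias compounds along the path. For uniformly Lipschitz barriers and small $h$ and $p$,
$$\log(p_h/p)\asymp\sqrt h\,\log(1/p).$$

The closest precedent that we know concerns a different approximation. Halsey and Leibig (1992) connected partially absorbing boundaries with the correlation dimension of harmonic measure. David et al. (2025) proved that, in an intermediate regime, the flux lost under a Robin boundary condition is comparable to a functional like $\Phi$. We know of no earlier result of this kind for time discretisation, nor of two-sided bounds on $p_h/p$ that are uniform in $p$ in comparable generality.

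Sect. 2 gives the setting and collects standard estimates. Sect. 3 proves the main theorem and its corollaries. Sect. 4 applies them to shielding problems and to planar examples, and Sect. 5 discusses their scope.

## 2 Background

### 2.1 Discretised Splitting

Let $dX=b(X)\,dt+\sigma(X)\,dW$ with $X_0=x_0$ and $\sigma$ a square matrix. Write $a=\sigma\sigma^\top$, and let $L$ be the generator. The sets $A$ and $B$ are closed and non-empty. Put $D=\mathbb R^d\setminus(A\cup B)$ and $\tau=\tau_A\wedge\tau_B$. The Euler chain is

$$\hat X_{n+1}=\hat X_n+h\,b(\hat X_n)+\sigma(\hat X_n)(W_{(n+1)h}-W_{nh}),\qquad \hat X_0=x_0.$$

Let $\hat\tau$ be the first $n$ with $\hat X_n\notin D$, and let $p_h=\mathbb P(\hat X_{\hat\tau}\in B)$. Splitting applied to this chain has mean $p_h$, whatever the levels and the number of particles (Amrein and Künsch, 2011).

We write $\mathcal B(x,r)$ for an open ball, and

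$$\delta(x)=1\wedge\operatorname{dist}(x,D^c),\quad \mathcal B_x=\mathcal B(x,\delta(x)/2),\quad D_s=\{\delta\ge s\},\quad S^r=\{x\in D:\operatorname{dist}(x,S)<r\}.$$

The following are assumed throughout, for some $M\ge1$ and $\alpha\in(0,1)$.

- **(A1)** The coefficients $b,\sigma$ are bounded with bounded derivatives of every order, and $a\ge M^{-1}I$.
- **(A2)** $D$ is bounded, $x_0\in D_1$ and $\operatorname{dist}(A,B)\ge2$. For $S\in\{A,B\}$, $z\in S$ and $r\le1$, the volume of $S\cap\mathcal B(z,r)$ is at least $r^d/M$.
- **(A3)** Every point of $D$ is within distance $M$ of $D_1$. Any $x,y\in D$ are joined by a *chain* $x=z_0,\dots,z_n=y$ with $|z_{i+1}-z_i|\le\delta(z_i)/8$ and $n\le M(|x-y|+\delta(x)^{-\alpha}+\delta(y)^{-\alpha})$.

The *data* are $d$, $M$, $\alpha$ and the bounds in (A1). Unless stated otherwise, the constants $c,C>0$, the constants in $\asymp$ and $O(\cdot)$, and the meaning of "small" depend only on the data. A subscript indicates further dependence.

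**Remark 1** A dilation of space changes neither $p$ nor $p_h$, so the numerical distances above are only normalisations. The chain condition holds in bounded John domains, including Lipschitz domains and quasidiscs. Some volume condition is necessary, because the Euler chain never hits a null set.

### 2.2 The Local Collision Functional

For $x\in D_{1/2}$, let $Y,Y'$ be independent copies of $X_\tau$ started from $x$, and define

$$\Psi_S(x,r)=r^{2-d}\,\mathbb P_x\big(Y,Y'\in S\cap\mathcal B(x,M+3),\ |Y-Y'|\le r\big).$$

Set $\Psi_S=0$ outside $D_{1/2}$. For a finite measure $\mu$, both $\mu\otimes\mu(|y-y'|\le r)$ and $r^{-d}\int\mu(\mathcal B(z,r))^2dz$ are comparable to the sum of the squared masses of the cubes in a grid of side $r$. The Cauchy–Schwarz inequality therefore gives

$$\Psi_S(x,R)\le C(R/r)^2\,\Psi_S(x,r),\qquad R\ge r.\tag{1}$$

### 2.3 Standard Estimates

Put $\ell=\sqrt h$. Let $P_t$ and $P_t^D$ be the transition kernels of $X$ and of $X$ killed at $\tau$. Write $P=P_h$, and $J=P-P_h^D$ on $D\times D$. Let $Q$ be the Euler kernel and $K$ its restriction to $D\times D$. Stars denote adjoints for Lebesgue measure. A *weight* is a positive function $m$ on $\mathbb R^d$ with $|\nabla^k\log m|\le C_k$ for all $k\ge1$.

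We use Harnack's inequality, interior derivative estimates and the local maximum principle (Gilbarg and Trudinger, 2001), together with the following facts.

**(F1)** The densities of $P_t$, and of $Q^n$ with $t=nh$, lie between $ct^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$ for $0<t\le2$. These are Aronson's bounds; for the scheme see Lemaire and Menozzi (2010, Theorem 2.1). Either process travels a distance $R$ by time $t$ with probability at most $Ce^{-cR^2/t}$, provided $t\le2$ or $R\ge Ct$.

**(F2)** $|Q-P|(x,y)\le C\ell^{1-d}e^{-c|x-y|^2/h}$. Indeed, both kernels are this close to the Gaussian density with covariance $ha(y)$. For $P$ this is the parametrix estimate (Friedman, 1964, Ch. 1).

**(F3)** Both $P\phi$ and $Q\phi$ equal $\phi+hL\phi+O(h^2\|\phi\|_{C^4})$. The same holds for $P^*$ and $Q^*$ with $L^*$. For a weight $m$, both $Qm$ and $Q^*m$ are at most $(1+Ch)m$.

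These are Taylor expansions. For $Q^*$, with $\mathsf n_a$ the centred Gaussian density of covariance $a$, note that

$$Q^*\phi(y)=\int\phi(y+\ell z)\,\mathsf n_{a(y+\ell z)}\big(z+\ell b(y+\ell z)\big)\,dz$$

is smooth and even in $\ell$. Duality identifies the coefficient of $\ell^2$.

**(F4)** $0\le J(x,y)\le C\ell^{-d}\exp\{-c(|x-y|^2+\delta(x)^2+\delta(y)^2)/h\}$. If $\delta(x)<\ell$ and $|x-y|\le\ell$, then $J(x,y)\ge c\ell^{-d}$.

For the upper bound, take the geometric mean of $J\le P$ and $J(x,y)\le\sup_{t\le h,\,z\notin D}P_t(z,y)$, and use $\delta(x)\le\delta(y)+|x-y|$. For the lower bound, count only paths that are in $D^c$ at time $h/2$.

**(F5)** For $x\in D$ there is $t\le C\delta(x)^2$ with $P_t^D\ge c\delta(x)^{-d}$ on $\mathcal B_x\times\mathcal B_x$. The same holds for a power of $K$ if $h\le c\delta(x)^2$.

Near the diagonal this follows from (F1) by subtracting the killed paths, and it extends by composition. Consecutive balls $\mathcal B_{z_i}$ of a chain share the ball $\mathcal B(z_i,\delta(z_i)/4)$. Hence $X$ follows a chain of length $n$ inside $D$, within time $Cn$, with probability at least $c^n$.

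**(F6)** Given $\vartheta,t\in(0,1)$, there is $s>0$ such that, if $\delta(x)\le s$ and $h\le s^2$, either process started at $x$ leaves $D$ by time $t$ with probability at least $1-\vartheta$.

To see this, let $z$ be a point of $D^c$ nearest to $x$. Take a multiple $t_0$ of $h$ in $[s^2,2s^2]$ and an integer $j\ge2$, and put $t_k=j^{2k}t_0$. At time $t_k$ the process is within $\sqrt{t_{k+1}}$ of $z$, except with probability $Cj^{-2}$. From there it is in $D^c$ at time $t_{k+1}$ with probability at least $c$. So it survives to time $t_n$ with probability at most $(1-c)^n+Cnj^{-2}$. Choose $n$, then $j$, then $s$.

**(F7)** If $x\in D_{1/2}$ and $\operatorname{dist}(x,S)\le R$, then with probability at least $c_R$, $X$ exits through $S\cap\mathcal B(x,R+1)$ before time $C_R$. Indeed, it can follow a chain to a point at small fixed distance from $S$ on the shortest segment from $x$ to $S$, and (F6) applies there.

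## 3 The Bias of Discretised Splitting

We shall compare $p_h$ with a Feynman–Kac functional of $X$. Their difference is a one-step error integrated against the occupation measure of the Euler chain. Sect. 3.1 shows that the relevant functions factorise near the barriers into a weight, which carries the dependence on rarity, and one fixed profile. Sect. 3.2 gives the tools for transferring this to the Euler chain, and Sect. 3.3 completes the comparison.

### 3.1 The Diffusion Near a Barrier

**Lemma 1** *Suppose that $F:D\to(0,\infty)$ satisfies $F(y)\asymp_sF(x)$ whenever $x\in D_s$ and $|y-x|\le\delta(x)/8$. Then there is a weight $m$ with $F\asymp_sm$ on each $D_s$.*

**Proof** A chain of length $n$ starting in $D_s$ has $\delta\ge(7/8)^ns$ throughout. So $F(x)\asymp_{s,R}F(y)$ for $x,y\in D_s$ with $|x-y|\le R$. Now join any $x,y\in D_1$ by a chain, and replace each of its points by a point of $D_1$ within distance $M$. This gives $|\log F(x)-\log F(y)|\le C(1+|x-y|)$. Take $\log m$ to be a mollification of $\inf_{y\in D_1}\{\log F(y)+C|\cdot-y|\}$. □

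The lemma applies to positive solutions of elliptic equations, by Harnack's inequality. It also applies to $F(x)=\int_{\mathcal B_x}g$ when $g$ is an occupation density of the killed diffusion. In that case $g\ge(P_t^D)^*g$, and (F5) gives

$$g\ge c\,\delta(x)^{-d}F(x)\quad\text{on }\mathcal B_x.\tag{2}$$

The same argument covers the killed Euler chain, with conclusions on $D_s$ valid for $h\le h_s$.

The profile is

$$w(x)=\mathbb P_x(X\text{ reaches }D_{1/2}\text{ before }D^c).$$

It vanishes outside $D$ and solves $Lw=0$ on $\{0<\delta<1/2\}$. By (F6), $w\to0$ uniformly as $\delta\to0$. By (F5) and (A3), $w\ge\exp(-C\delta^{-\alpha})$. Harnack's inequality and the local maximum principle then give

$$w\asymp w(x)\text{ on }\mathcal B_x,\qquad w(x)\le Cr^{-d}\int_{\mathcal B(x,r)}w\quad(r\le1/8).\tag{3}$$

Let $N_k=\{0<w<2^{-k}\}$. On this set $\delta\le\delta_k:=Ck^{-1/\alpha}$, and $\sum_k\delta_k<\infty$. The next lemma is a comparison result of the type studied by Ancona (1997). We prove it directly in order to obtain uniform constants.

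**Lemma 2** *Let $m$ be a weight, and let $\mathcal L=L+\beta\cdot\nabla+q$ with $\beta,q$ smooth and bounded by $C$. For a sufficiently large constant $k_0$, put $N=N_{k_0}\subset\{\delta<1/8\}$. Let $v$ be the Feynman–Kac solution of $\mathcal Lv=0$ in $N$, with boundary values zero on $\partial D$ and comparable to $m$ on $\partial N\cap D$. Then $v\asymp mw$ in $N$. Every solution that is continuous on $\overline N$ is given by the Feynman–Kac formula.*

**Proof** The operator $m^{-1}\mathcal Lm$ has the same form as $\mathcal L$, so we may take $m=1$. Let $T_k$ be the exit time of $X$ from $N_k$, and let

$$dZ=Z\big(\sigma^{-1}\beta(X)\cdot dW+q(X)\,dt\big),\qquad Z_0=1.$$

The Feynman–Kac solution is $v(x)=\mathbb E_x[Z_{T_{k_0}}v(X_{T_{k_0}})]$.

From any point of $N_k$, $X$ is in $D^c$ at time $\delta_k^2$ with probability at least $c$. Hence $\mathbb P_x(T_k>n\delta_k^2)\le(1-c)^n$, and $\mathbb E_x\sup_{t\le T_k}|Z_t-1|\le C\delta_k$ for $k\ge k_0$. This also justifies the last assertion, by optional stopping.

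If $2^{-k-1}\le w(x)<2^{-k}$, then $\mathbb P_x(X_{T_k}\in D)=2^kw(x)\ge1/2$. Therefore

$$\mathbb E_x[Z_{T_k};X_{T_k}\in D]=2^kw(x)\,(1+O(\delta_k)).$$

The strong Markov property at $T_k,T_{k-1},\dots,T_{k_0}$ gives $v\asymp2^{k_0}w\prod_{j=k_0}^k(1+O(\delta_j))\asymp w$. □

The adjoint $L^*$ is of the form allowed in Lemma 2. Also $\partial N\cap D\subset D_s$ and $\{0<\delta<s\}\subset N$ for a constant $s>0$.

**Lemma 3** *For $x\in D_{1/2}$ and small $r$,*

$$c\,r^{-2}\int_{S^r\cap\mathcal B(x,M+2)}w^2\le\Psi_S(x,r)\le C\,r^{-2}\int_{S^r\cap\mathcal B(x,M+4)}w^2.\tag{4}$$

*Moreover $\sup_x\Psi_S(x,r)\to0$ as $r\to0$, at a rate depending only on the data.*

**Proof** We may assume that $\operatorname{dist}(x,S)\le M+5$, since otherwise all terms vanish. Let $\omega$ be the exit distribution from $x$, and let $G=G(x,\cdot)$ be the Green function. It solves $L^*G=0$ in $D\setminus\{x\}$ and vanishes continuously on $\partial D$.

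Apply Lemma 1 to $F(y)=\int_{\mathcal B_y}G$, followed by Harnack's inequality and Lemma 2. This gives $G\asymp mw$ in $N$ for a weight $m$. We have $F(x)\ge c$ by (F1) and $F(x)\le C$ by (F7). Thus $G\asymp w$ in $N\cap\mathcal B(x,M+5)$.

For $z$ within distance $r$ of $S$, we have the classical relations (compare Caffarelli et al., 1981)

$$\omega(\mathcal B(z,r))\le Cr^{-2}\int_{\mathcal B(z,2r)}G,\qquad \int_{\mathcal B(z,r)}G\le Cr^2\,\omega(\mathcal B(z,Cr)).\tag{5}$$

The first is Dynkin's formula for a bump function. For the second, note that from $\mathcal B(z,r)$ the process exits inside $\mathcal B(z,Cr)$ within time $r^2$ with probability at least $c$. So

$$c\int_{\mathcal B(z,r)}G\le\int_0^\infty\mathbb P_x\big(t<\tau\le t+r^2,\ X_\tau\in\mathcal B(z,Cr)\big)\,dt\le r^2\omega(\mathcal B(z,Cr)).$$

Let $\mu$ be the restriction of $\omega$ to $S\cap\mathcal B(x,M+3)$. By Sect. 2.2, $\Psi_S(x,r)\asymp_\lambda r^{2-2d}\int\mu(\mathcal B(z,\lambda r))^2dz$ for each $\lambda>0$. With $\lambda=1/3$, the first part of (5) and Cauchy–Schwarz give the upper bound in (4). By (3) and the second part of (5), $w(z)\le Cr^{2-d}\mu(\mathcal B(z,Cr))$ on $S^r\cap\mathcal B(x,M+2)$. This gives the lower bound. Finally,

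$$\Psi_S(x,r)\le r^{2-d}\sup_{z\in S}\mu(\mathcal B(z,2r))\le C\sup_{\delta<4r}w.\qquad\square$$

### 3.2 The Euler Chain Near a Barrier

The occupation measure of the chain is

$$\nu(dy)=h\sum_{n\ge0}\mathbb P(\hat X_n\in dy,\ n<\hat\tau).$$

It consists of an atom of mass $h$ at $x_0$ and a bounded density $g$. This density vanishes outside $D$ and satisfies

$$g=Q^*g+hQ(x_0,\cdot)\quad\text{in }D.\tag{6}$$

**Lemma 4** *For small $h$ there is a weight $m_1$ with the following properties: $g\ge c_sm_1$ on $D_s$ if $h\le h_s$; $g\le Cm_1$ outside $\mathcal B_{x_0}$; and $\nu(\mathcal B_{x_0})\le Cm_1(x_0)$.*

**Proof** Let $m_1$ be the weight given by Lemma 1 for $F(x)=\int_{\mathcal B_x}g$. The first claim is (2). The third holds because $F(x_0)\ge c$.

For the second claim, take an even $n$ with $1\le nh\le2$ and write

$$g=g'+g'',\qquad g'=h\sum_{k=1}^nK^k(x_0,\cdot),\qquad g''=(K^*)^ng.$$

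By (F1), $g'(y)\le Ce^{-c|y-x_0|^2}\le Cm_1(y)$ outside $\mathcal B_{x_0}$. Let $\Lambda=\sup_Dg''/m_1$, which is finite.

The density $K^n(z,y)$ is at most $Ce^{-c|z-y|^2}$. It is also at most $C$ times the probability of surviving $n/2$ steps from $z$. By (F6), for any $\vartheta>0$ we can therefore choose $s<1/2$ such that $K^n(z,y)\le\vartheta e^{-c|z-y|^2/2}$ when $\delta(z)<s$. Splitting $g''(y)=\int g(z)K^n(z,y)\,dz$ at $\delta(z)=s$ gives $\Lambda\le C_s+C\vartheta(C+\Lambda)$. A small $\vartheta$ gives $\Lambda\le C$. □

Let $\bar w$ be the convolution of $w$ with $\ell^{-d}e^{-c_0|x|^2/h}$, where $c_0$ is a sufficiently small constant. By (3), $w\le C\bar w\le C$. Define on $D$

$$H_1=h^{-1}e^{-c_0\delta^2/h}\,\bar w,\qquad H_2=h(\delta+\ell)^{-3}\,\bar w+h.$$

The first function will bound the effect of missed crossings. The second will bound the effect of freezing the coefficients.

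**Lemma 5** *Let $m$ be a weight and $x\in D$. Suppose that $|f|\le mw$ everywhere, and that $|\nabla^kf|\le mw\delta^{-k}$ on $\mathcal B_x$ for $k\le3$. Then, at $x$,*

$$|Jf|+|J^*f|\le ChmH_1,\qquad |(Q-P)f|+|(Q-P)^*f|\le ChmH_2.$$

**Proof** The first bound follows from (F4). If $\delta(x)\le\ell$, the second follows from (F2).

Otherwise, let $f_2$ be the quadratic Taylor polynomial of $f$ at $x$. By (F3) and a cut-off, its contribution is $O(h^2mw\delta^{-2})$. By (3), for every $y\in\mathbb R^d$,

$$|f-f_2|(y)\le C\big(mw(x)+mw(y)\big)\,|y-x|^3\,\delta(x)^{-3}.$$

By (F2), the remainder contributes $O(\ell^4m\bar w\delta^{-3})$. □

Put $R_j=2^j\ell$. Partition $D$ into the shells $\Sigma_0=\{0<\delta<\ell\}$ and $\Sigma_j=\{R_{j-1}\le\delta<R_j\}$ for $j\ge1$, and set

$$\|H\|_*=\sum_jR_j\|H\|_{L^2(\Sigma_j)}.$$

The next lemma is a weighted energy estimate in the manner of Agmon (1982). It lets us avoid pointwise boundary estimates for the chain.

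**Lemma 6** *Let $\rho$ be a weight, and let $\eta$ be a small constant with $\ell\le\eta$. Suppose that $e\ge0$ is bounded, vanishes outside $\{0<\delta<\eta\}$, and satisfies $e\le Q^*e+hF$ on that set, with $F\ge0$. Then for every $H\ge0$,*

$$\int\rho eH\le C\|\rho F\|_*\|H\|_*.$$

**Proof** Put $\phi=\rho e$ and

$$\mathcal E=\ell^{-d-2}\int_{|z|\le\ell}\|\phi(\cdot+z)-\phi\|_2^2\,dz.$$

If $\delta(x)<R$ with $\ell\le R\le1$, then by (A2) $\phi$ vanishes on a fixed fraction of $\mathcal B(x,2R)$. Hence

$$\int_{\delta<R}\phi^2\le CR^{-d}\int_{|z|\le2R}\|\phi(\cdot+z)-\phi\|_2^2\,dz\le CR^2\mathcal E.\tag{7}$$

The last step divides each translation into $\lceil2R/\ell\rceil$ equal ones. Summing over shells gives $\int\phi H\le C\mathcal E^{1/2}\|H\|_*$.

Now multiply the hypothesis by $\rho^2e$ and integrate. With $k(x,y)=Q(x,y)\rho(y)/\rho(x)$, we obtain

$$\|\phi\|_2^2\le\iint k(x,y)\phi(x)\phi(y)\,dx\,dy+h\int\phi\rho F.$$

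By (F3), the integral of $k$ in either variable is at most $1+Ch$. Also $k\ge c\ell^{-d}$ for $|x-y|\le\ell$. The identity $2\phi(x)\phi(y)=\phi(x)^2+\phi(y)^2-(\phi(x)-\phi(y))^2$ therefore yields

$$c\,\mathcal E\le C\|\phi\|_2^2+\int\phi\rho F\le C\eta^2\mathcal E+C\mathcal E^{1/2}\|\rho F\|_*,$$

where we used (7) with $R=\eta$. For small $\eta$ it follows that $\mathcal E^{1/2}\le C\|\rho F\|_*$. □

For a weight $m$, define

$$I_S=h^{-1}\int_{S^\ell}mw^2,\qquad V=h\int_Dm,\qquad \mathcal I=I_A+I_B+V.$$

**Lemma 7** *For small $h$ and $\ell\le t\le1$,*

$$\|\sqrt mH_1\|_*^2+\int mwH_1\le C\mathcal I,$$

$$\|\sqrt mH_2\|_*\le C\ell\log(1/\ell)\sqrt{\mathcal I},\qquad \int mwH_2\le Ct\,\mathcal I+Ct^{-3}V.$$

*The first bound also holds with $H_1\mathbf 1_{B^1}$ and $I_B+V$ in place of $H_1$ and $\mathcal I$.*

**Proof** Integrate (4) against $m$, using that every point of $D$ is within distance $M$ of $D_1$. This gives $r^{-2}\int_{S^r}mw^2\asymp\int m\Psi_S(\cdot,r)$ for small $r$. By (1),

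$$\int_{S^R}mw^2\le CR^4h^{-1}(I_S+V)\tag{8}$$

for small $R\ge\ell$. For larger $R$, (8) holds because of the term $V$.

Cauchy–Schwarz and Fubini give

$$\int_{S^R}m\bar w^2\le C\int mw^2\exp\{-c(\operatorname{dist}(\cdot,S)-R)_+^2/h\}.$$

Summing (8) over the radii $2^kR$ shows that (8) holds for $\bar w$ too. Thus $\int_{\Sigma_j}m\bar w^2\le CR_j^4h^{-1}\mathcal I$. On $\Sigma_j\cap B^1$ we may replace $\mathcal I$ by $I_B+V$.

For $H_1$, the factor $e^{-c4^j}$ makes the sums over shells converge. For $H_2$, each shell contributes at most $C\ell\sqrt{\mathcal I}$ to the norm. The first term of $H_2$ contributes at most $CR_j\mathcal I$ to $\int_{\Sigma_j}mwH_2$. We use this when $R_j\le t$, and use $H_2\le Cht^{-3}$ on the other shells. □

### 3.3 Two-sided Bounds on the Bias

For a smooth function $\kappa$ supported in $D_{1/4}$, let

$$U(x)=\mathbb E_x\Big[\exp\Big(\int_0^\tau\kappa(X_t)\,dt\Big);\ \tau_B<\tau_A\Big].$$

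If $U$ is bounded, then it is continuous and solves $(L+\kappa)U=0$ in $D$. It equals $0$ on $A$ and $1$ on $B$.

**Proposition 1** *Suppose that $\|\kappa\|_{C^3}\le1$, that $U$ is bounded, and that $h$ is small. There is a weight $m_2$ with $U\asymp m_2$ on $D_{1/4}$ such that, for $m=m_1m_2$,*

$$cI_A-C(I_B+V)\le p_h-U(x_0)+\int\kappa U\,d\nu\le C\mathcal I.$$

**Proof** Since $p_h=\mathbb EU(\hat X_{\hat\tau})$, telescoping shows that the middle expression equals $\int\mathcal R\,d\nu$, where

$$\mathcal R=h^{-1}(QU-U)+\kappa U.$$

*Step 1: the shape of $U$.* Lemma 1 provides $m_2$. By (F7), $m_2\ge c$ on $B^1$, and so $m_2\ge ce^{-C\operatorname{dist}(\cdot,B)}$ on $D$. Let $\chi$ be a smooth cut-off equal to $1$ within distance $1/4$ of $B$ and to $0$ beyond distance $1/2$. Put $f=U-\chi$, which vanishes outside $D$.

Let $U_1$ solve $LU_1=0$ in $N$, with values $0$ on $\partial D$ and $U$ on $\partial N\cap D$. By Lemma 2, $U_1\asymp m_2w$. In the part of $N$ near $A$ we have $f=U_1$, and in the part near $B$ we have $f=U_1-2^{k_0}w$. Interior estimates now give

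$$|\nabla^kf|\le Cm_2w\delta^{-k}\quad\text{on }D,\qquad 0\le k\le3.$$

*Step 2: the one-step error.* By Dynkin's formula, for $x\in D$,

$$PU-U=Jf+\mathbb E_x[\chi(X_h)-\chi(X_\tau);\tau\le h]-\int_0^hP_t^D(\kappa U)\,dt.$$

The middle term requires a path that travels a distance $1/4$ and comes within $1/2$ of $B$, so it is $O(h^2m_2)$. The integral is $h\kappa U+O(h^2m_2)$, because $\kappa U\in C_c^2(D)$ and $|L(\kappa U)|\le Cm_2$. By (F1) and (F3), $(Q-P)\chi=O(h^2m_2)$. Lemma 5 therefore gives $\mathcal R=h^{-1}Jf+O(m_2H_2)$.

The negative part of $f$ is supported within distance $1/2$ of $B$, so $Jf_-=O(h^2m_2)$ outside $B^1$. By (F4) and (3), $Jf_+\ge cm_2w$ on $A^\ell$. Hence

$$c\,h^{-1}w\mathbf 1_{A^\ell}-C(H_1\mathbf 1_{B^1}+H_2)\le\mathcal R/m_2\le C(H_1+H_2).\tag{9}$$

*Step 3: the shape of $g$.* Lemma 2 gives a solution of $L^*v=0$ in $N$ with $v\asymp m_1w$. Extend it by $m_1w$ outside $N$. Put $\rho=(m_2/m_1)^{1/2}$, and fix $\eta$ as in Lemma 6 with $\{0<\delta<4\eta\}\subset N$.

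The operator $(P_h^D)^*$ belongs to the killed Feynman–Kac semigroup of $L^*$. On $\{0<\delta<\eta\}$, optional stopping shows that $(P_h^D)^*v$ differs from $v$ only through paths that travel a distance $\eta$ in time $h$. These contribute $O(h^2m_1)$. By Lemma 5, on this set,

$$Q^*v-v=J^*v+O(hm_1H_2),\qquad 0\le J^*v\le Chm_1H_1.\tag{10}$$

By Lemma 4, there are constants $c_1,C_1$ with $c_1v\le g$ on $D_\eta$ and $g\le C_1v$ on $D_\eta\setminus\mathcal B_{x_0}$. Define

$$e=(g-C_1v)_+\mathbf 1_{\{\delta<\eta\}},\qquad e'=(c_1v-g)_+.$$

On $\{0<\delta<\eta\}$, the mass of $\nu$ in $\mathcal B_{x_0}$ contributes $O(h^2m_1)$ to the right side of (6). Combining (6) and (10) gives, on this set,

$$e\le Q^*e+Chm_1(H_1+H_2),\qquad e'\le Q^*e'+Chm_1H_2.$$

The term $H_1$ is absent from the second inequality because $J^*v\ge0$. This is what makes a lower bound possible.

Note that $\rho m_1=\sqrt m$ and $\rho\sqrt m=m_2$. With $\theta=\ell\log(1/\ell)$, Lemmas 6 and 7 yield

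$$\int em_2H\le C\sqrt{\mathcal I}\,\|\sqrt mH\|_*,\qquad \int e'm_2H\le C\theta\sqrt{\mathcal I}\,\|\sqrt mH\|_*.\tag{11}$$

*Step 4: integration.* Outside $\mathcal B_{x_0}$ we have $g\le Cm_1w+e$. Inside it $H_1+H_2\le Ch$, so this ball contributes at most $CV$ to each integral below. By (11) and Lemma 7,

$$\int m_2H_1\,d\nu\le C\mathcal I,\qquad \int_{B^1}m_2H_1\,d\nu\le C\sqrt{\mathcal I(I_B+V)},$$

$$\int m_2H_2\,d\nu\le C(t+\theta)\mathcal I+Ct^{-3}V.$$

With (9), this proves the upper bound.

For the lower bound, use $g\ge c_1v-e'$ and $h^{-1}w\mathbf 1_{A^\ell}\le CH_1$ to obtain

$$h^{-1}\int_{A^\ell}m_2w\,d\nu\ge cI_A-C\theta\mathcal I.$$

Since $\sqrt{\mathcal I(I_B+V)}\le t\mathcal I+t^{-1}(I_B+V)$, we conclude that

$$\int\mathcal R\,d\nu\ge cI_A-C(t+\theta)\mathcal I-Ct^{-3}(I_B+V).$$

Choose $t$ small, and then $h$ small. □

We now choose $\kappa$ so that the integral in Proposition 1 offsets the error. Write $\mathbb E^B$ for expectation conditional on $\tau_B<\tau_A$.

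**Theorem 1** *Assume (A1)–(A3). There are $c,C,h_0>0$, depending only on the data, such that for $h\le h_0$ and with $\Psi_S=\Psi_S(\cdot,\sqrt h)$,*

$$\mathbb E^B\exp\int_0^\tau(c\Psi_A-C\Psi_B-Ch)(X_t)\,dt\ \le\ \frac{p_h}{p}\ \le\ \mathbb E^B\exp\int_0^\tau C(\Psi_A+\Psi_B+h)(X_t)\,dt.$$

**Proof** Take the supremum and the infimum of $\Psi_S$ over balls of radius $1/8$, and mollify each at radius $1/8$. This gives smooth functions $\psi_S^-\le\Psi_S\le\psi_S^+$ supported in $D_{1/4}$. By Lemma 3, their $C^3$ norms tend to zero with $h$, and

$$\psi_S^+(x)\le\frac Ch\int_{S^\ell\cap\mathcal B(x,M+5)}w^2,\qquad \psi_S^-(x)\ge\frac ch\,\mathbf 1_{D_{3/4}}(x)\int_{S^\ell\cap\mathcal B(x,M+1)}w^2.$$

Let $\chi_0$ be a smooth cut-off between $\mathbf 1_{D_{3/4}}$ and $\mathbf 1_{D_{1/2}}$. For every $\kappa$ allowed in Proposition 1, Lemma 4 and Fubini's theorem give

$$\int\psi_S^\pm U\,d\nu\asymp I_S,\qquad \int h\chi_0U\,d\nu\asymp V.\tag{12}$$

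The constants here do not depend on $\kappa$.

For the upper bound take $\kappa=C_2(\psi_A^-+\psi_B^-+h\chi_0)$. For the lower bound take $\kappa=c_2\psi_A^+-C_2(\psi_B^-+h\chi_0)$. Choose $C_2$ large and $c_2$ small, and then $h_0$ small enough that $\|\kappa\|_{C^3}\le1$. If $U$ is bounded, Proposition 1 and (12) give $p_h\le U(x_0)$ in the first case and $p_h\ge U(x_0)$ in the second. The theorem then follows by monotonicity in $\kappa$.

It remains to deal with boundedness. Write $\kappa=\kappa_1-\kappa_2$, where $\kappa_1,\kappa_2\ge0$ are the smooth parts displayed above, and let $U_s$ correspond to $s\kappa_1-\kappa_2$. Then $U_s=\sum_n(s\mathcal T)^nU_0$, where $\mathcal T\phi$ is the Green operator of $L-\kappa_2$ applied to $\kappa_1\phi$. In particular $U_s=U_0+s\mathcal TU_s$.

Suppose that $U_s(x_0)<\infty$. Then $\kappa_1U_s$ is integrable, so $U_s$ is a distributional solution in $D$. By elliptic regularity $\kappa_1U_s$ is essentially bounded, and hence $U_s$ is bounded. This settles the upper bound, which is trivial if $U(x_0)=\infty$.

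If $U_s$ is bounded, then $s\mathcal TU_s=U_s-U_0\le\vartheta U_s$ on the support of $\kappa_1$, for some $\vartheta<1$. The series then also converges uniformly for slightly larger $s$. Since $\mathcal T$ is a bounded operator, it converges for small $s$ too. So $U_s$ is bounded exactly for $s$ in an interval $[0,s^*)$. In the case of the lower bound, the argument above gives $U_s(x_0)\le p_h\le1$ for $s<s^*\wedge1$. If $s^*\le1$, monotone convergence would give $U_{s^*}(x_0)\le1$, a contradiction. □

For a fixed problem, the theorem determines the contribution of each barrier up to constants. Recall $\Phi_S$ from Sect. 1, and put

$$\gamma_S=\liminf_{r\to0}\frac{\log\Phi_S(r)}{\log r}.$$

Thus $\gamma_S+d-2$ is the lower correlation dimension of the exit distribution restricted to $S$.

**Corollary 1** *Fix a problem satisfying (A1)–(A3), and allow constants to depend on it. For small $r$ and $h$, we have $\Phi_S(r)\ge cr$ and*

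$$c\,\Phi_A(\sqrt h)-C\,\Phi_B(\sqrt h)\le p_h-p\le C\,\Phi_A(\sqrt h)-c\,\Phi_B(\sqrt h).$$

*In particular, if $\gamma_A\ne\gamma_B$, then*

$$\liminf_{h\to0}\frac{\log|p_h-p|}{\log h}=\frac{\gamma_A\wedge\gamma_B}2.$$

**Proof** Take $M\ge\operatorname{diam}D$. By Lemma 3, $\Psi_S(x,r)\asymp r^{-2}\int_{S^r}w^2\asymp\Phi_S(r)$ on $D_{1/2}$.

We first show that $\Phi_S(r)\ge cr$. In the Riemannian metric $a^{-1}$, the operator $L$ is half the Laplacian plus a smooth drift. Measure gradients in this metric. Bochner's formula and Kato's inequality give a constant $\lambda$ such that $(L+\lambda)|\nabla w|\ge0$ wherever $Lw=0$ and $\nabla w\ne0$. By Lemma 2, there are $v,v^*\asymp w$ solving $(L+\lambda)v=0$ and $(L^*+\lambda)v^*=0$ on $S^{3\eta}$, for some $\eta>0$.

On $S^{2\eta}$ put $F=(|\nabla w|-C_3v)_+$, with $C_3$ so large that $F=0$ outside $S^\eta$. Then $\mu=(L+\lambda)F$ is a non-negative measure. We claim that $\mu\ne0$.

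Otherwise $F$ is a non-negative solution. Since $D$ is connected, each component of $S^{2\eta}$ contains points outside $S^\eta$, so $F\equiv0$ by Harnack's inequality. Then $\nabla\log w$ is bounded on $S^{2\eta}$. This is impossible, because $w\to0$ along a shortest segment to $S$.

Let $\chi_r$ be a cut-off at scale $r$, equal to $0$ on $S^{r/2}$ and to $1$ outside $S^r$. On $S^r\setminus S^{r/2}$ we have $F+|\nabla v^*|\le Cw/r$. Hence, for small $r$,

$$c\le\int v^*\chi_r\,d\mu=\int F\,(L^*+\lambda)(v^*\chi_r)\le Cr^{-3}\int_{S^r}w^2\le C\,\Phi_S(r)/r.$$

Under $\mathbb E^B$, the time spent in $D_{1/2}$ has positive mean and $\tau$ has finite mean. The lower bound of Theorem 1 and $e^x\ge1+x$ thus give $p_h-p\ge c\Phi_A(\ell)-C\Phi_B(\ell)-Ch$. The last term is absorbed because $\Phi_A(\ell)\ge c\ell$. Exchanging $A$ and $B$ replaces $p_h-p$ by its negative, and gives the other inequality. The statement about the order follows from the two inequalities. □

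For families of increasingly rare events, the theorem gives a bound that is only logarithmic in $p$.

**Corollary 2** *Assume (A1)–(A3) and $h\le h_0$, and put $\bar\psi=h+\sup_x(\Psi_A+\Psi_B)(x,\sqrt h)$. If $\mathbb Ee^{\vartheta\tau}\le\Lambda$ and $C\bar\psi\le\vartheta$, with $C$ as in Theorem 1, then*

$$|\log(p_h/p)|\le C\vartheta^{-1}\bar\psi\,\log(\Lambda/p).$$

**Proof** We have $\mathbb E^Be^{\vartheta\tau}\le\Lambda/p$. Jensen's inequality gives $\mathbb E^Be^{C\bar\psi\tau}\le(\Lambda/p)^{C\bar\psi/\vartheta}$ and $\mathbb E^Be^{-C\bar\psi\tau}\ge1/\mathbb E^Be^{C\bar\psi\tau}$. Now apply Theorem 1. □

## 4 Illustrations

### 4.1 A Shielding Problem

Call a problem a *shield* if every point of $D$ is within distance $M$ of $A$. Examples are a long channel with absorbing walls and a thick slab filled with absorbing obstacles. Lengthening the channel sends $p$ to zero without changing the data.

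Call $S$ *uniformly Lipschitz* if, in the ball of radius $1/M$ about each point of $\partial S$, the set $D$ is the region above an $M$-Lipschitz graph in suitable orthonormal co-ordinates.

**Lemma 8** *Let $S$ be uniformly Lipschitz and $r$ small. Then $\Psi_S(x,r)\le Cr$. If $x\in D_{1/2}$ and $\operatorname{dist}(x,S)\le M$, then also $\Psi_S(x,r)\ge cr$.*

**Proof** The lower bound follows from (F7) and Cauchy–Schwarz, since $\partial S\cap\mathcal B(x,M+3)$ meets at most $Cr^{1-d}$ grid cubes of side $r$.

For the upper bound we use the translation method of Savaré (1998). Let $\mathcal L=\frac12\operatorname{div}(a\nabla)$, and let $v\asymp w$ solve $\mathcal Lv=0$ in $N$. Multiply $v$ by a cut-off supported in a small ball about a point of $\partial S$. The result is a function $\phi\in H_0^1(D)$, and $\|\phi\|_{H^1}+\|\mathcal L\phi\|_{L^2(D)}\le C$ by Caccioppoli's inequality.

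Its upward translate $\phi_t$ by a small distance $t$ also lies in $H_0^1(D)$, and vanishes on $S^{ct}$. With $\mathcal D(\phi)=\frac12\int a\nabla\phi\cdot\nabla\phi$,

$$c\int_{S^{ct}}|\nabla\phi|^2\le\mathcal D(\phi_t-\phi)=\mathcal D(\phi_t)-\mathcal D(\phi)+2\int_D(\phi_t-\phi)\mathcal L\phi\le Ct.$$

Poincaré's inequality gives $\int_{S^r}\phi^2\le Cr^3$. Cover $\partial S\cap\mathcal B(x,M+5)$ by boundedly many such balls and apply (4). □

**Proposition 2** *Consider a shield satisfying (A1)–(A3), with $h$ and $p$ small. Suppose that some $\psi\ge\sqrt h$ satisfies $\Psi_A(\cdot,\sqrt h)\asymp\psi$ and $\Psi_B(\cdot,\sqrt h)\le C\psi$ on $D_{1/2}$, and count these constants among the data. Then*

$$\log(p_h/p)\asymp\psi\,\log(1/p).$$

*For uniformly Lipschitz $A$ and $B$, this holds with $\psi=\sqrt h$.*

**Proof** From any point of $D$, the process is in $A$ at time $1$ with probability at least $c$. So $\mathbb Ee^{c\tau}\le C$, and Corollary 2 gives the upper bound.

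For the lower bound, let $u(y)=\mathbb P_y(\tau_B<\tau_A)$ and $G=G(x_0,\cdot)$. The conditioned path has occupation density $Gu/p$, with total mass $T=\mathbb E^B\tau$. The proofs of Lemma 3 and Proposition 1 give a weight $m$ with $Gu\le Cm$ on $D\setminus D_{1/2}$ and $Gu\ge cm$ on $D_{1/2}$. So the mean time spent in $D_{1/2}$ is at least $cT$.

From any point where $\Psi_B\ne0$, the process exits through $B$ within time $C$ with probability at least $c$, by (F7). The argument for (5) then shows that the integral of $G$ over these points is at most $Cp$. Theorem 1 and Jensen's inequality give

$$\log(p_h/p)\ge(c\psi-Ch)T-C\psi.$$

It remains to show that $T\ge c\log(1/p)$. Let $R=\operatorname{dist}(x_0,B)$. Step 1 of Proposition 1, with $\kappa=0$, gives $p\ge ce^{-CR}$. Hence $R\ge c\log(1/p)$ for small $p$. For a small constant $t$, (F1) gives $\mathbb P(\tau_B\le tR)\le Ce^{-cR/t}\le p/2$. Therefore $T\ge tR/2$. The last assertion follows from Lemma 8. □

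Thus, in a Lipschitz shield, a relative bias of at most $\varepsilon\le1$ requires order $\varepsilon^{-2}\log^2(1/p)$ Euler steps per unit time, among small step sizes. That number is also sufficient.

### 4.2 Brownian Motion in the Plane

In this subsection $X$ is planar Brownian motion, and constants may depend on the problem. The boundary of $B$ is a circle, so $\Phi_B(r)\asymp r$.

**Proposition 3** *For every $\gamma>0$ there is a problem satisfying (A1)–(A3) for which $p_h-p\ge h^\gamma$ for all small $h$.*

**Proof** Identify the plane with $\mathbb C$. Take $x_0=5$, $B=\{|z|\ge10\}$ and

$$A=\{0\}\cup\bigcup_{k\ge0}\overline{\mathcal B}(2^{-k},\theta2^{-k}),\qquad 0<\theta\le1/8.$$

Then (A2) holds and $D$ is a John domain. Fix $n>4$ with $2/n<\gamma$, and put $r_j=\frac342^{-nj}$.

From the circle of radius $r_j$, Brownian motion reaches radius $r_{j+1}$ before radius $r_{j-1}$ with probability $1/2$. At most $2n$ discs lie between these radii. Points are polar, so for small $\theta$ it does this while avoiding $A$ with probability at least $1/4$. By scaling, one value of $\theta$ serves for all $j$.

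The process therefore reaches radius $r_j$ before $\tau$ with probability at least $c4^{-j}$. It then exits inside $\mathcal B(0,r_{j-1})$ with probability at least $c$. Hence $\Phi_A(r)\ge\mathbb P(|Y|\le r/2)^2\ge cr^{4/n}$, and Corollary 1 gives $p_h-p\ge ch^{2/n}$. □

For barriers bounded by a quasicircle, the order can be read from a conformal map. Let $\varphi$ map the unit disc conformally onto a bounded quasidisc $\Omega$. Take $A=\mathbb C\setminus\Omega$, and let $B$ be a closed disc inside $\Omega$. After a dilation, (A1)–(A3) hold. The integral means spectrum of $\varphi$ is

$$\beta(t)=\limsup_{\varrho\uparrow1}\frac{\log\int_0^{2\pi}|\varphi'(\varrho e^{i\theta})|^t\,d\theta}{\log(1/(1-\varrho))}.$$

It is finite, convex and non-negative, with $\beta(0)=0$ (Pommerenke, 1992, Ch. 8).

**Proposition 4** *In this setting, $\gamma_A$ is the unique root in $(0,1]$ of $\beta(-\gamma)=1-\gamma$. Moreover $|p_h-p|=O(h^{0.35})$ for every such $\Omega$, and there is an $\Omega$ for which the order in Corollary 1 is strictly less than $1/2$.*

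**Proof** By a dyadic decomposition, $\gamma_A$ is the supremum of those $\gamma$ for which $\int_{A^1}w^2\delta^{-2-\gamma}<\infty$. Near $\partial\Omega$, Lemma 2 applied to the Green function of $\Omega$ gives $w(\varphi(z))\asymp1-|z|$. Koebe's theorem gives $\delta(\varphi(z))\asymp(1-|z|)|\varphi'(z)|$ there. The condition thus becomes

$$\int_{|z|<1}\big((1-|z|)\,|\varphi'(z)|\big)^{-\gamma}\,dz<\infty.$$

This holds if $\beta(-\gamma)<1-\gamma$. It fails if $\beta(-\gamma)>1-\gamma$, because integral means increase with the radius. This proves the first claim.

Hedenmalm and Shimorin (2005) proved that $\beta(-1)\le0.403$ for every conformal map of the disc. Convexity gives $1-\gamma_A\le0.403\,\gamma_A$, so $\gamma_A>0.71$. The second claim follows from Corollary 1.

For the last claim, take the classical lacunary example $\log\varphi'(z)=-\epsilon\sum_{k\ge1}z^{2^k}$. For small $\epsilon>0$, this map is bounded and $\sup(1-|z|^2)|z\varphi''/\varphi'|<1$. By the criterion of Becker (1972), it maps the disc conformally onto a quasidisc. We have

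$$|\varphi'(\varrho e^{i\theta})|^{-1}=\prod_k\exp\big(\epsilon\varrho^{2^k}\cos2^k\theta\big).$$

Each factor has non-negative Fourier coefficients, so the mean of the product is at least the product of the means. Every factor has mean at least $1$, and about $\log_2(1/(1-\varrho))$ of them have mean at least $1+c\epsilon^2$. Hence $\beta(-1)>0$ and $\gamma_A<1$. □

## 5 Discussion

Under (A1)–(A3), the bias caused by a barrier is governed by how strongly the exit distribution concentrates at the scale of one Euler step. The familiar rate $\sqrt h$ is the most favourable case. On rough barriers, an extrapolation that presumes this rate can be wrong by a power of $h$. In shields, a step size that is adequate for one event becomes inadequate for a sufficiently rarer one. Exact splitting methods avoid both effects, although we have not analysed their cost.

The results have several limits. The constants are not explicit. When $\Phi_A$ and $\Phi_B$ are comparable, their contributions may cancel, and Corollary 1 then gives no lower bound on $|p_h-p|$. Likewise, the two exponents in Theorem 1 have the same order only when the contribution of $A$ dominates. Degenerate diffusions are not covered. We have also assumed a bounded region and a constant step, whereas the numerical examples of Hodgson et al. (2022) enlarge the step from level to level, and their bivariate region is unbounded.

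A natural next question concerns steps that shrink near the barriers. Theorem 1 suggests choosing them so as to equalise $\Psi_S$ along the conditioned path, but we have not proved a result for such schemes.
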